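# Minimax Inference on Node Profiles in Networks of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of whether two nodes of a network share a profile are built from a few leading eigenvectors, and their theory needs those eigenvectors to be estimable. We ask how different two nodes must be for any test to separate them when the rank is unrestricted. Links are independent, with probabilities at most a known $\rho$, and $d=n\rho\ge\log n$. Separation is the squared distance between two rows of the mean matrix, divided by $\rho$, with or without degree correction. We construct a polynomial-time test with finite-sample level. In every network of rank $K$, outside an arbitrarily small fixed fraction of nodes, it detects separations of order
$$\min\{K,\ K^{1/2}n^{1/4}+\rho K\}.$$
It does not use $K$ and needs no condition on eigenvalues or eigenvectors. We prove that this order is minimax whenever it is at most $d/\log n$; no separation exceeds $d$. In sparse networks the problem thus changes at $K=\sqrt n$. Beyond this rank the test draws on the bulk of the spectrum, and it can succeed when the mean matrix cannot be estimated consistently. Under the same restriction on the rate, the test is adaptively optimal for every prescribed decay of the spectral tail. For positive semidefinite mean matrices the minimax order is $\min\{K,\sqrt d\}$, without that restriction.

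*Running title:* Node profiles at arbitrary rank

## 1 Introduction

Latent variable models describe a large network through a mean matrix of low or approximately low rank. Examples include mixed membership models (Airoldi et al., 2008) and generalized random dot product graphs (Rubin-Delanchy et al., 2022). A basic local question in these models is whether two given nodes play the same role.

Fan, Fan, Han and Lv (2022) formulated this question as a hypothesis test. Their SIMPLE statistic contrasts two rows of the leading eigenvector matrix. It has a chi-square limit when the rank $K$ is bounded and the nonzero eigenvalues are large and well separated. Du and Tang (2023) and Xie (2024) relaxed these conditions. SIMPLE-RC (Fan, Fan, Lv and Yang, 2022) allows a slowly diverging rank and weak eigenvalues, with power when the strong eigenvectors carry a fixed share of the difference between the nodes. Tang and Cape (2025) treat kernels of infinite rank through a growing number of leading eigenvectors.

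These results describe particular statistics in regimes where a useful embedding exists. They leave open what can be tested when the rank is a power of $n$, or when the nodes differ along directions buried in noise. A chi-square law with $K$ degrees of freedom suggests that a noncentrality of order $\sqrt K$ should suffice. Estimating the two rows and comparing them suggests order $K$.

We show that neither suggestion is right in general. Let links be independent with probabilities at most $\rho$, and let $d=n\rho\ge\log n$. For all but a small fraction of the nodes in a network of rank $K$, the separation needed has order
$$r(K)=\min\{K,\ K^{1/2}n^{1/4}+\rho K\}.\tag{1}$$
Our upper bound holds for every $K$, and our lower bound matches it up to constants whenever $r(K)\le d/\log n$. There are three regimes.

| Rank | $K\le\sqrt n$ | $\sqrt n\le K\le\sqrt n/\rho^2$ | $K\ge\sqrt n/\rho^2$ |
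|---|---|---|---|
| Order of $r(K)$ | $K$ | $K^{1/2}n^{1/4}$ | $\rho K$ |

Up to rank $\sqrt n$, testing is as hard as estimating a row. Beyond that rank it is easier, provided $\rho\to0$. For example, when $d=n^{3/4}$, typical nodes whose connection probabilities differ by order $\rho$ in root mean square can be separated at every rank $K=o(n)$. Consistent estimation of the mean matrix is already impossible at rank $n^{3/4}$.

The gain comes from a statistic built on the resolvent of the adjacency matrix, which collects weak information from all eigenvectors. The lower bound cannot come from showing that the whole network resembles an Erdős–Rényi graph, because at large rank its four-cycles give it away. We show instead that its Kullback–Leibler divergence from that graph is a small multiple of $n$. Exchangeability then makes the links of any two given nodes look like pure noise.

The estimation benchmark is due to Chatterjee (2015) and Xu (2018); see also Chen and Lei (2024). Paths of length two were used to compare nodes by Zhang, Levina and Zhu (2017) and Issartel (2021). Quadratic forms with deleted diagonal detect signals that cannot be estimated in regression (Kong and Valiant, 2018), and bulk eigenvalues detect subcritical spikes (Onatski, Moreira and Hallin, 2013). Our resolvent calculation follows the method of Khorunzhy, Khoruzhenko and Pastur (1996). Node-by-node entropy arguments appear in Bubeck and Ganguly (2018) and Liu and Rácz (2023), where the aim is to detect latent geometry in the whole matrix. To our knowledge, the rate (1) and its transition at $\sqrt n$ are new.

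Section 2 gives the setting. Section 3 presents the test and its theory, and Section 4 discusses what remains open. The proofs are in Sections A and B.

## 2 Statistical inference in networks of arbitrary rank

### 2.1 Model setting

Let $X=(x_{lk})$ be the adjacency matrix of an undirected graph on $[n]$ without self loops. Its entries above the diagonal are independent Bernoulli variables with means $h_{lk}$. We call the symmetric matrix $H=(h_{lk})$ the mean matrix. Its diagonal does not affect the law of $X$.

**Condition 1.** All entries of $H$ lie in $[0,\rho]$ for a known $\rho\le1$, and $d=n\rho\ge\log n$.

For a pair $i\ne j$, let $h_i,h_j\in\mathbb R^{n-2}$ be the corresponding columns of $H$ with coordinates $i$ and $j$ removed. Define $x_i,x_j$ from $X$ in the same way, and put $F=(h_i,h_j)$ and $Z=(x_i,x_j)$. A prime on a square matrix denotes deletion of rows and columns $i,j$. Note that $X'$ and $Z$ are independent.

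Let $\mathcal C\subset\mathbb R^2$ be either the single contrast $\{(1,-1)^T/\sqrt2\}$ or the whole unit circle. The *separation* of the pair is
$$s_{ij}=\rho^{-1}\min_{c\in\mathcal C}\|Fc\|^2\le d/2,$$
and we test
$$H_0:s_{ij}=0\quad\text{versus}\quad H_a:s_{ij}>0.$$
With the single contrast, $H_0$ says that the two rows are equal. With the circle, it says that they are proportional. All results hold for both choices.

Consider the degree-corrected mixed membership model $H=\Theta\Pi P\Pi^T\Theta$. If $P$ is nonsingular and the profiles of the other nodes span $\mathbb R^K$, proportionality is exactly the hypothesis $\pi_i=\pi_j$ of SIMPLE.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H$ in decreasing order of magnitude. For a nonincreasing sequence $\tau=(\tau_3,\dots,\tau_n)$ in $[0,\infty]$ with $\tau_n=0$, define
$$\mathcal H(\tau)=\Big\{H\text{ satisfying Condition 1}:\ \sum_{k>K}\lambda_k^2\le d\,\tau_K\ \text{ for }3\le K\le n\Big\}.$$
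The matrices of rank at most $K$ form the class with $\tau_k=\infty$ for $k<K$ and $\tau_k=0$ for $k\ge K$.

### 2.2 Technical preparation

Some nodes must be allowed to escape detection. Start from the matrix with all entries $\rho/2$, and replace one row and column by independent fair choices from $\{0,\rho\}$. The rank is at most three, and this node is separated from the others by order $d$. Yet $X$ has exactly the Erdős–Rényi law $G(n,\rho/2)$. Our upper bounds therefore exclude a small fraction of nodes. Our lower bounds show that almost all pairs can be hard.

Fix $\alpha,\varepsilon\in(0,1)$. A family of tests $\phi=(\phi_{ij})$ has level $\alpha$ on a class $\mathcal H$ if $\mathbb P_H(\phi_{ij}=1)\le\alpha$ whenever $H\in\mathcal H$ and $s_{ij}=0$.

**Definition 1.** The family $\phi$ *detects separation $r$* on $\mathcal H$ if, for each $H\in\mathcal H$, there is a set of at most $\varepsilon n$ nodes outside which every pair with $s_{ij}\ge r$ is rejected with probability at least $1-\varepsilon$.

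**Definition 2.** Separation $r$ is *undetectable* on $\mathcal H$ if every family of level $\alpha$ on $\mathcal H$ satisfies
$$\sup_{H\in\mathcal H}\binom n2^{-1}\sum_{i<j}1\{s_{ij}\ge r\}\,\mathbb P_H(\phi_{ij}=0)\ge1-\alpha-\varepsilon.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\varepsilon$ unless stated otherwise. Except in statements about level, $n$ exceeds such a constant. We use four known facts.

**(F1)** Under Condition 1, $\|X-H\|\le C_0\sqrt d$ with probability at least $1-1/n$, for an absolute constant $C_0$ (Lei and Rinaldo, 2015, Theorem 5.2; the diagonal contributes at most one).

**(F2)** If an $m\times k$ matrix has independent isotropic sub-Gaussian rows, its singular values lie within $C\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/C}$. Here $C$ depends only on the sub-Gaussian norm (Vershynin, 2012, Theorem 5.39).

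**(F3)** If $\Gamma$ is symmetric with zero diagonal and $v$ has independent uniform signs, then $\mathbb Ee^{\theta v^T\Gamma v}\le e^{C\theta^2\|\Gamma\|_F^2}$ for $0\le\theta\|\Gamma\|\le1/C$, with $C$ absolute (Rudelson and Vershynin, 2013, proof of Theorem 1.1).

**(F4)** If $g$ is a centered Gaussian vector with unit variances and covariance $\preceq qI$, then $\mathbb E\prod_lf(g_l)\le\prod_l\{\mathbb Ef(g_l)^q\}^{1/q}$ for measurable $f\ge0$ (Chen, Dafnis and Paouris, 2015, Theorem 1).

## 3 The test and its minimax theory

### 3.1 Testing a given pair of nodes

The test combines two statistics. The first is in the spirit of SIMPLE. Let $\widehat P$ project onto the eigenvectors of $X'$ whose eigenvalues exceed $(C_0+1)\sqrt d$ in magnitude, and let $\widehat K$ be its rank. Put
$$T_{ij}=\min_{c\in\mathcal C}\|\widehat PZc\|^2.$$
The second uses the whole spectrum. Let $Q$ be the matrix $X'^2(X'^2+4dI)^{-1}$ with its diagonal set to zero, and put
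$$S_{ij}=\min_{c\in\mathcal C}\,(Zc)^TQ(Zc).$$
For the circle, each minimum is the smaller eigenvalue of a $2\times2$ matrix. The rejection region is
$$\big\{T_{ij}>2\rho\widehat K/\alpha\big\}\ \cup\ \big\{S_{ij}>2\rho\sqrt{n/\alpha}\big\}.\tag{2}$$

The idea behind $S_{ij}$ is as follows. In a matrix of rank $K$, a typical column is a combination of the others with coefficients of squared norm $O(K/n)$. So $\delta=Fc$ equals $H'w$ for a short vector $w$, which forces $\|H'\delta\|\ge\|\delta\|^2/\|w\|$. A real difference between two nodes must therefore show up in the paths of length two between their neighbors. The resolvent stops strong eigenvalues from inflating the variance of this path count. Deleting the diagonal centers the statistic under $H_0$ without estimating any variance.

**Theorem 1.** *Assume Condition 1.*

*i) If $s_{ij}=0$, event (2) has probability at most $\alpha$.*

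*ii) Let $K_0$ be the number of eigenvalues of $H$ exceeding $\sqrt d$ in magnitude. Suppose that*
$$F=H'W+R,\qquad n\|W\|^2\le L,\qquad\|R\|^2\le\rho t\tag{3}$$
*for some matrices $W,R$ and numbers $L,t$. There is a constant $C$ such that event (2) has probability at least $1-\varepsilon$ in each of the following cases:*

*a) $s_{ij}>C(t+L+K_0)$;*

*b) $\rho\le1/C$ and $s_{ij}>C(t+\sqrt n+L^{1/2}n^{1/4}+\rho L)$.*

Representation (3) is used only in the analysis. Neither part of the theorem assumes low rank.

**Remark 1.** For the single contrast, the conservative thresholds in (2) can be replaced by randomization p-values, as in the two-network test of Auerbach (2022). Under $H_0$, the coordinates of $y=Zc$ are independent, symmetric and independent of $X'$. Random sign changes therefore calibrate both statistics exactly. Since $\mathbb Ey_l^2\le\rho$ under either hypothesis, the Markov and Chebyshev inequalities show that the resulting critical values are $O_p(\rho\widehat K)$ and $O_p(\rho\sqrt n)$. Part ii) continues to hold.

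### 3.2 The minimax separation rate

With $r(K)$ as in (1), define
$$r^*(\tau)=\min_{3\le K\le n}\{r(K)+\tau_K\}.$$
The following is our main result.

**Theorem 2.** *Assume $d\ge\log n$. There are constants $C,c_0>0$ such that for every sequence $\tau$:*

*i) the test (2), which does not depend on $\tau$, detects separation $Cr^*(\tau)$ on $\mathcal H(\tau)$;*

*ii) separation $c_0\min\{r^*(\tau),\,d/\log n\}$ is undetectable on $\mathcal H(\tau)$.*

Part ii) covers all tests, including those that know $\tau$ and have unlimited computing time. So when $r^*(\tau)\le d/\log n$, adaptation and polynomial-time computation cost only a constant factor.

**Corollary 1.** *Let $d\ge\log n$ and $3\le K\le n$. On the mean matrices of rank at most $K$ satisfying Condition 1, the test (2) detects separation $Cr(K)$, and separation $c_0\min\{r(K),d/\log n\}$ is undetectable.*

In particular, the test detects separations of order $d$ whenever
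$$K\ll\min\big\{n,\ \max(d,\ d^2/\sqrt n)\big\}.\tag{4}$$

**Remark 2.** For $\sqrt n\ll d\ll n$, range (4) goes beyond the limit of estimation. Once $K\ge d$, no estimator of $H$ has squared Frobenius risk $o(n^2\rho^2)$ uniformly over rank $K$. To see this, split half of the nodes into $\lfloor K/2\rfloor$ nearly equal groups. Link each remaining node to the members of each group with probability $0$ or $\rho/2$, as decided by a fair coin. Each coin produces $O(d/K)$ links on average. With probability bounded away from zero it produces none under either outcome, and its value remains uncertain.

**Example 1.** Let $\tau_K=dK^{-2b}$ for $K<n$, with $b>0$ fixed. This corresponds to kernels with polynomially decaying eigenvalues. Optimizing over $K$ gives, with constants depending on $b$,
$$r^*(\tau)\asymp\min\Big\{d^{\frac1{2b+1}},\ (dn^b)^{\frac1{4b+1}}+dn^{-\frac{2b}{2b+1}}\Big\}.$$
The first entry is the error bound per row for singular value thresholding (Xu, 2018). The second is of smaller order when $b<1/2$ and $n^{b+1/2}\ll d\ll n$.

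### 3.3 Positive semidefinite and mixed membership models

SIMPLE assumes a positive definite matrix $P$, so that $H$ is positive semidefinite. This sign constraint caps the effect of the rank.

**Theorem 3.** *Assume $d\ge\log n$ and $3\le K\le n$. There are constants $C,c_0>0$ with the following properties.*

*i) On the positive semidefinite matrices of rank at most $K$ satisfying Condition 1, the test (2) detects separation $C\min\{K,\sqrt d\}$, and separation $c_0\min\{K,\sqrt d\}$ is undetectable.*

*ii) Let $K\le d^{1/4}$. Consider all mixed membership models $H=\rho\Pi P\Pi^T$, where the rows of $\Pi$ are probability vectors and $P\in[0,1]^{K\times K}$ is symmetric and possibly singular. On this class the test (2) detects separation $CK$, and separation $c_0K$ is undetectable.*

By part i), separation of order $\sqrt d$ suffices for typical pairs in a random dot product graph of any dimension. By part ii), the order $\sqrt K$ is out of reach within the mixed membership model itself, unless further conditions are imposed.

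## 4 Discussions

We have determined how the difficulty of comparing two nodes depends on the size, sparsity and spectral complexity of a network. Leading eigenvectors attain the optimal order up to rank $\sqrt n$. In sparse networks of larger rank, the statistic $S_{ij}$ attains it using the entire spectrum.

Three limitations remain. First, when $r^*(\tau)$ lies between $d/\log n$ and $d$, the bounds of Theorem 2 may differ by a factor of up to $\log n$. Second, the upper bounds cover degree-corrected mixed membership models with any number of communities, but we prove optimality within mixed membership models only for $K\le d^{1/4}$. The simplex constraint may help at larger $K$. Third, separation is normalized by the largest link probability, and a local normalization would suit severe degree heterogeneity better.

## A Proofs of main results

Lemmas 1–5 are stated and proved in Section B. Throughout, $\eta=2\sqrt d$ and $\sigma^2=(\rho/2)(1-\rho/2)\in[\rho/4,\rho/2]$.

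### A.1 Proof of Theorem 1

The matrix $Q$ is a difference of two matrices with spectra in $[0,1]$. Hence $\|Q\|\le1$ and $\|Q\|_F^2\le n$.

*Part i).* Choose $c\in\mathcal C$ with $Fc=0$. The coordinates of $y=Zc$ are independent and centered, have variance at most $\rho$, and are independent of $X'$. Since $Q$ has zero diagonal,
$$\mathbb E(\|\widehat Py\|^2\mid X')\le\rho\widehat K,\qquad\mathbb E\{(y^TQy)^2\mid X'\}\le2\rho^2n.$$
We have $T_{ij}\le\|\widehat Py\|^2$ and $S_{ij}\le y^TQy$. By Markov's inequality, each event in (2) has probability at most $\alpha/2$.

*Part ii), case a).* Work on the event $\|X'-H'\|\le C_0\sqrt d$, which has probability at least $1-1/n$ by (F1). Weyl's inequality and interlacing give $\widehat K\le K_0$. Also $\|(I-\widehat P)H'\|\le(2C_0+1)\sqrt d$. Hence (3) gives, for every unit vector $c$,
$$\|(I-\widehat P)Fc\|\le(2C_0+1)\sqrt{\rho L}+\sqrt{\rho t}.$$
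Moreover, $\mathbb E\{\|\widehat P(Z-F)\|_F^2\mid X'\}\le2\rho\widehat K$. So with probability at least $1-\varepsilon$,
$$\sqrt{T_{ij}/\rho}\ge\sqrt{s_{ij}}-C_1\big(\sqrt L+\sqrt t+\sqrt{K_0}\big).$$
For large $C$, the right side exceeds $\sqrt{2K_0/\alpha}$.

*Part ii), case b).* Let $A$, $\widetilde B$ and $\overline Q$ be as in Lemma 1. Fix $c\in\mathcal C$, and put $\delta=Fc$ and $z=\|\delta\|^2/\rho$. Then $s_{ij}\le z\le2d$, and $\|Rc\|\le\|\delta\|/4$ if $C\ge16$.

We first bound the signal. Set $\tilde\delta=A^{-1/2}\delta$ and $\tilde w=\eta A^{1/2}Wc$. By (3), $\widetilde B\tilde w=A^{-1/2}(\delta-Rc)$. Since $I\preceq A\preceq\frac54I$,
$$\langle\widetilde B\tilde\delta,\tilde w\rangle\ge\big(\tfrac45-\tfrac14\big)\|\delta\|^2\ge\tfrac12\|\delta\|^2,\qquad\|\tilde w\|^2\le5\rho L,\qquad\|\widetilde B\tilde w\|^2\le2\|\delta\|^2.$$
The Cauchy–Schwarz inequality gives
$$\langle\widetilde B\tilde\delta,\tilde w\rangle^2\le\|(I+\widetilde B^2)^{-1/2}\widetilde B\tilde\delta\|^2\,\|(I+\widetilde B^2)^{1/2}\tilde w\|^2=(\delta^T\overline Q\delta)\big(\|\tilde w\|^2+\|\widetilde B\tilde w\|^2\big).$$
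Therefore
$$\delta^T\overline Q\delta\ge\frac{\rho z^2}{20(z+L)}.\tag{A.1}$$

Next we bound the errors, uniformly in $c$. Let $a_1,a_2$ be orthonormal vectors whose span contains the columns of $F$, and let $\xi_1,\xi_2$ be the columns of $Z-F$. Conditioning on $X'$ gives
$$\mathbb E(a_p^TQ\xi_q)^2\le\rho,\qquad\mathbb E(\xi_p^TQ\xi_q)^2\le2\rho^2n\qquad(p,q\in\{1,2\}).$$
Lemma 1 bounds $\mathbb E|a_p^T(Q-\overline Q)a_q|$. Apply Markov's inequality to these twelve quantities. With probability at least $1-\varepsilon$, for all $c\in\mathcal C$,
$$\rho^{-1}\big|(Zc)^TQ(Zc)-\delta^T\overline Q\delta\big|\lesssim(\rho+d^{-1/2})z+\sqrt z+\sqrt n\lesssim\rho z+\sqrt n,\tag{A.2}$$
where the last step uses $z\le2d\le2n$.

By (A.1), $\rho^{-1}\delta^T\overline Q\delta\ge\min(z,z^2/L)/40$. In case b), $\min(z,z^2/L)$ is at least $C\rho z$ and at least $C\sqrt n$. For large $C$, the signal thus exceeds the error (A.2) plus $2\sqrt{n/\alpha}$ for every $c\in\mathcal C$, and the test rejects. ∎

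### A.2 Proof of Theorem 2 i)

Let $K$ attain the minimum in $r^*(\tau)$. Note that $r(K)\ge\rho K$. If $K>\varepsilon n/16$, then $Cr(K)>d/2$ for large $C$, and there is nothing to prove. Assume $K\le\varepsilon n/16$.

Write $H=VDV^T+E$, where the orthonormal columns of $V$ are the $2K$ leading eigenvectors. Then $\|E\|_F^2\le d\tau_K$ and $\|E\|^2\le d\tau_K/K$. Denoting rows by $V(i)$ and $E(i)$, all but $\varepsilon n$ nodes satisfy
$$\|V(i)\|^2\le\frac{4K}{\varepsilon n}\le\frac14,\qquad\|E(i)\|^2\le\frac{2\rho\tau_K}\varepsilon.$$

Take two such nodes $i,j$. Let $V_0$ consist of their rows of $V$, and $V_1$ of the other rows. Then $V_1^TV_1=I-V_0^TV_0\succeq I/2$. Define
$$W=V_1(V_1^TV_1)^{-1}V_0^T.$$
We have $n\|W\|^2\le16K/\varepsilon$ and $(V_1DV_1^T)W=V_1DV_0^T$. Consequently,
$$R=F-H'W=(F-V_1DV_0^T)-E'W$$
satisfies $\|R\|^2\le36\rho\tau_K/\varepsilon$. So (3) holds with $L\asymp K$ and $t\asymp\tau_K$. In addition, $K_0\le K+\tau_K$.

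By case a) of Theorem 1, a separation of order $K+\tau_K$ suffices. This proves the claim if $r(K)=K$. It also proves it if $\rho$ exceeds the constant in case b), since then $r(K)\asymp K$. Otherwise $K>\sqrt n$, so $\sqrt n\le K^{1/2}n^{1/4}$, and case b) applies. ∎

### A.3 Proof of Theorem 2 ii)

We verify the hypotheses of Lemma 2, with $\varepsilon\le1/4$. Replacing $\varepsilon$ by $\varepsilon/5$ then gives the theorem.

*Step 1: reduction to a single rank.* Let $K\ge3$ be the smallest index with $\tau_K\le r(K)$. Then $r^*(\tau)\le2r(K)$. For $3\le k<K$ we have $\tau_k\ge\tau_{K-1}>r(K-1)\ge r(K)/2$. By the Eckart–Young theorem, a symmetric matrix with entries in $[0,\rho]$ belongs to $\mathcal H(\tau)$ provided that
$$\operatorname{rank}H\le K,\qquad\|H-(\rho/2)\mathbf 1\mathbf 1^T\|_F^2\le d\,r(K)/2.\tag{A.3}$$

We split $[n]$ into $\mathcal L$ and $\mathcal R$, with $|\mathcal R|\le\varepsilon n$, and let $H$ equal $\rho/2$ outside the block $\mathcal L\times\mathcal R$ and its transpose. If that block of $H-(\rho/2)\mathbf 1\mathbf 1^T$ has rank at most $k$, then $H$ has rank at most $2k+1$. Resetting two rows of the block to $\rho/2$ preserves this bound and does not increase the norm in (A.3).

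Let $i,j\in\mathcal L$ and let $c$ be a unit vector. At least $n/2$ coordinates of $Fc$ equal $(c_1+c_2)\rho/2$, so $|c_1+c_2|\rho\sqrt n\le2\sqrt2\,\|Fc\|$. Since $Fc=c_1(h_i-h_j)+(c_1+c_2)h_j$, we get
$$|c_1|\,\|h_i-h_j\|\le(1+2\sqrt2)\|Fc\|.$$
The same bound holds for $|c_2|$. Hence, for either choice of $\mathcal C$,
$$s_{ij}\ge\|h_i-h_j\|^2/(36\rho).\tag{A.4}$$

*Step 2: the case $\rho K>K^{1/2}n^{1/4}$.* Here $K>\sqrt n$ and $r(K)\le2\rho K$. Take $|\mathcal R|=k=\lfloor\varepsilon K\rfloor$, and fill the block with independent fair choices from $\{0,\rho\}$. Then (A.3) holds, since the squared norm there is at most $d\rho k/2$.

The graph has law $G(n,\rho/2)$ both before and after two rows are reset. Also $\|h_i-h_j\|^2/\rho^2$ is binomial with parameters $k$ and $1/2$. By (A.4), $s_{ij}\gtrsim\rho K$ with probability tending to one. Lemma 2 applies.

*Step 3: the case $\rho K\le K^{1/2}n^{1/4}$.* Take $|\mathcal R|=m=\lfloor\varepsilon n\rfloor$, and draw the rows of the block as in Lemma 4, with
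$$k=\min\{\lfloor(K-1)/2\rfloor,\lfloor\kappa m\rfloor\}\asymp K,\qquad z=c_*\min\{K,\ K^{1/2}n^{1/4},\ d/\log n\},\qquad\omega^2=z/k.$$
Here $c_*$ is a small constant. We have
$$\omega^2\lesssim c_*,\qquad\omega^2k/m\lesssim c_*\rho/\log n,\qquad k^2\omega^8=z^4/k^2\lesssim c_*^4n.$$
So Lemma 4 applies and bounds the divergence by $\varepsilon^2n$ when $c_*$ is small. Links outside the block add nothing to the divergence. Lemma 3 now gives hypothesis b) of Lemma 2.

It remains to check hypothesis a). With probability tending to one, no entry is clipped. Before clipping, the squared norm in (A.3) has mean $2\sigma^2|\mathcal L|z\le dz\le c_*d\,r(K)$. Thus, for small $c_*$, (A.3) holds without clipping with probability at least $1-\varepsilon/2$. On that event,
$$\|h_i-h_j\|^2=\sigma^2\omega^2\|V(u_i-u_j)\|^2/m\ge\rho\omega^2\|u_i-u_j\|^2/16.$$
The variable $\|u_i-u_j\|^2/2$ is $\chi^2_k$, so it exceeds a constant multiple of $k$ with probability at least $1-\varepsilon/2$. By (A.4), $s_{ij}\gtrsim z\gtrsim\min\{r^*(\tau),d/\log n\}$. ∎

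Corollary 1 is the special case with $\tau_k=\infty$ for $k<K$ and $\tau_k=0$ otherwise.

### A.4 Proof of Theorem 3

For the upper bounds, rank at most $K$ gives $r^*\le K$. A positive semidefinite $H$ also has trace at most $d$, so $\sum_{l>k}\lambda_l^2\le d^2/k$. We may therefore take $\tau_k=d/k$ for $k<K$. The choice $k\asymp\sqrt d$ gives $r^*\lesssim\min\{K,\sqrt d\}$, and Theorem 2 i) applies.

For the lower bound in i), take $k=\min\{K-1,\lfloor\sqrt d\rfloor\}$ and the prior of Lemma 5:
$$h_{ab}=\frac\rho2\big(1+\gamma\langle u_a,u_b\rangle\big),\qquad\gamma=\omega/\sqrt d.$$
Since $\gamma k\le1$, the entries lie in $[0,\rho]$. The matrix is positive semidefinite and has rank at most $K$. Resetting nodes $i,j$ amounts to setting $u_i=u_j=0$, which keeps it in the class. As $k^2\le n$, Lemmas 3 and 5 give hypothesis b) of Lemma 2, with $\mathcal L=[n]$, when $\omega$ is a small constant.

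By (F2), with probability tending to one, the matrix with rows $(1,u_l^T)$, $l\ne i,j$, has smallest singular value $\gtrsim\sqrt n$. On that event, every unit vector $c$ satisfies
$$\|Fc\|^2\gtrsim n\rho^2\big\{(c_1+c_2)^2+\gamma^2\|c_1u_i+c_2u_j\|^2\big\}\gtrsim n\rho^2\gamma^2\|u_i-u_j\|^2.$$
The second inequality follows as (A.4) did, using $\gamma\|u_i\|,\gamma\|u_j\|\le1$. So $s_{ij}\gtrsim\omega^2k$ with probability at least $1-\varepsilon$, and Lemma 2 applies.

For ii), use the same prior with $k=\lfloor K/2\rfloor$. Index $2k$ communities by $(p,s)\in[k]\times\{\pm1\}$, adding an unused community if $K$ is odd. Set
$$\pi_a(p,s)=\frac{1+s\,u_a(p)}{2k},\qquad P_{(p,s),(q,t)}=\frac{1+\gamma k^2st\,1\{p=q\}}2.$$
Then $H=\rho\Pi P\Pi^T$, and the entries of $P$ lie in $[0,1]$ because $\gamma k^2\le1$. The argument for i) applies unchanged. ∎

## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

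**Lemma 1.** *Under Condition 1 there is a deterministic diagonal matrix $A$, with $I\preceq A\preceq\frac54I$, such that the matrices*
$$\widetilde B=\eta^{-1}A^{-1/2}H'A^{-1/2},\qquad\overline Q=A^{-1/2}\widetilde B^2(I+\widetilde B^2)^{-1}A^{-1/2}$$
*satisfy $\mathbb E|a^T(Q-\overline Q)b|\lesssim\rho+d^{-1/2}$ for all deterministic unit vectors $a,b$.*

*Proof.* Put $Y=X'/\eta$, $B=H'/\eta$ and $G=(Y-\mathrm iI)^{-1}$. Then $G$ is complex symmetric, $\|G\|\le1$, and $\operatorname{Im}G=(I+Y^2)^{-1}$. Hence
$$Q=\operatorname{diag}(\operatorname{Im}G)-\operatorname{Im}G.\tag{B.1}$$

For $l\ne k$, let $v_{lk}=h_{lk}(1-h_{lk})/\eta^2\le1/(4n)$, and set $v_{ll}=0$. For a given $l<k$, write $J=e_le_k^T+e_ke_l^T$. Let $G^0$ and $G^1$ be the values of $G$ when $x_{lk}$ is set to $0$ and to $1$. The resolvent identity gives
$$G^1-G^0=-\eta^{-1}G^0JG^1,\qquad\|(G^p-G)b\|\le\eta^{-1}\|JGb\|\quad(p=0,1).\tag{B.2}$$
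Note that $\|Jy\|^2=|y_l|^2+|y_k|^2$. In Steps 1 and 2, the unit vectors $a,b$ may be complex.

*Step 1: concentration.* By (B.2),
$$\eta\,|a^T(G^1-G^0)b|\le|(Ga)^TJ(Gb)|+3\eta^{-1}\|JGa\|.$$
Now $\sum_{l<k}|(Ga)^TJ(Gb)|^2\le2$ and $\sum_{l<k}\|JGa\|^2\le n$. The Efron–Stein inequality yields
$$\operatorname{var}(a^TGb)\le\sum_{l<k}\eta^2v_{lk}\,\mathbb E|a^T(G^1-G^0)b|^2\lesssim\frac1n+\frac1{\eta^2}\lesssim\frac1d.\tag{B.3}$$

*Step 2: an equation for the mean.* A Bernoulli variable $x$ with mean $h$ satisfies $\mathbb E(x-h)f(x)=h(1-h)\{f(1)-f(0)\}$. Hence
$$\mathbb E\,a^T(Y-\mathbb EY)Gb=-\sum_{l<k}v_{lk}\,\mathbb E\,a^TJG^0JG^1b.$$
By (B.2), replacing $G^0$ and $G^1$ by $G$ changes the right side by at most
$$3\eta^{-1}\,\mathbb E\sum_{l<k}v_{lk}\|Ja\|\,\|JGb\|\le\eta^{-1}.$$
Furthermore,
$$\sum_{l<k}v_{lk}JGJ=\widehat\Sigma+(v_{lk}G_{lk})_{l,k},\qquad\widehat\Sigma=\operatorname{diag}\Big(\sum_kv_{lk}G_{kk}\Big).$$
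The second matrix has Frobenius norm at most $n^{-1/2}$. Let $\Sigma=\mathbb E\widehat\Sigma$. By (B.3), each diagonal entry of $\widehat\Sigma$ has variance $O(1/d)$, so $\mathbb E\|(\widehat\Sigma-\Sigma)a\|\lesssim d^{-1/2}$.

Take expectations in $(Y-\mathrm iI)G=I$ and use $\|\mathbb EY-B\|\le\rho/\eta$. The preceding estimates give
$$\|(B-\mathrm iI-\Sigma)\mathbb EG-I\|\lesssim d^{-1/2}.\tag{B.4}$$

*Step 3: solving the equation.* Define $A=I+\operatorname{Im}\Sigma$. Since $0\le\operatorname{Im}G_{kk}\le1$, we have $I\preceq A\preceq\frac54I$. Let
$$M=(B-\mathrm iA)^{-1}=A^{-1/2}(\widetilde B-\mathrm iI)^{-1}A^{-1/2},$$
so that $\|M\|\le1$. By (B.4),
$$\|\mathbb EG-M\|\le\|\operatorname{Re}\Sigma\|+Cd^{-1/2}.\tag{B.5}$$
The identity $M=\mathrm iA^{-1}+A^{-1}BA^{-1}-A^{-1}BMBA^{-1}$ gives
$$|M_{kk}-\mathrm i/A_{kk}|\le|B_{kk}|+\|Be_k\|^2\le\rho/\eta+n\rho^2/\eta^2\le\rho.\tag{B.6}$$
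In particular $|\operatorname{Re}M_{kk}|\le\rho$, and so
$$\|\operatorname{Re}\Sigma\|\le\tfrac14\max_k|\operatorname{Re}\mathbb EG_{kk}|\le\tfrac14\big(\rho+\|\operatorname{Re}\Sigma\|+Cd^{-1/2}\big).$$
Thus $\|\operatorname{Re}\Sigma\|\lesssim\rho+d^{-1/2}$. By (B.3), (B.5) and (B.6), both $\mathbb E|a^T(G-M)b|$ and $\max_k\mathbb E|G_{kk}-\mathrm i/A_{kk}|$ are $O(\rho+d^{-1/2})$.

Finally, $A^{-1}-\operatorname{Im}M=\overline Q$. The lemma follows from (B.1) and $\sum_k|a_kb_k|\le1$. ∎

### B.2 Lemma 2 and its proof

Let $H^{ij}$ denote $H$ with all entries in rows and columns $i,j$ reset to $\rho/2$.

**Lemma 2.** *Let $H$ be a random mean matrix, and let $\mathcal L$ be a fixed set of at least $(1-\varepsilon)n$ nodes. Suppose that for each pair $i,j\in\mathcal L$:*

*a) with probability at least $1-\varepsilon$, both $H$ and $H^{ij}$ belong to $\mathcal H$ and $s_{ij}(H)\ge r$;*

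*b) the marginal laws of the graphs generated from $H$ and $H^{ij}$ are within $\varepsilon$ in total variation.*

*Then separation $r$ is undetectable on $\mathcal H$, with $5\varepsilon$ in place of $\varepsilon$.*

*Proof.* The pair has separation zero under $H^{ij}$. A test of level $\alpha$ therefore rejects with probability at most $\alpha+\varepsilon$ under $H^{ij}$, and at most $\alpha+2\varepsilon$ under $H$. So the event $\{H\in\mathcal H,\ s_{ij}\ge r,\ \phi_{ij}=0\}$ has probability at least $1-\alpha-3\varepsilon$. At least a fraction $1-2\varepsilon$ of all pairs lie in $\mathcal L$. Average over pairs, and bound the expectation over $H$ by the supremum over $\mathcal H$. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** *Consider a random graph on the disjoint union $\mathcal R\cup[2n]$ whose law is invariant under permutations of $[2n]$. Let $\mathcal D$ be its Kullback–Leibler divergence from the Erdős–Rényi law with parameter $\rho/2$. For $2\le N\le n$, take the subgraph on $\mathcal R\cup[N]$ and fix two nodes of $[N]$. Redrawing all link indicators at these two nodes as independent Bernoulli$(\rho/2)$ variables changes the law of the subgraph by at most $\sqrt{\mathcal D/n}$ in total variation.*

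*Proof.* Consider the conditional law of the links from node $j$ to $\mathcal R\cup[j-1]$, given the graph on $\mathcal R\cup[j-1]$. Let $I_j$ be its expected divergence from the Bernoulli$(\rho/2)$ product law. The chain rule gives $\sum_{j\le2n}I_j\le\mathcal D$.

In the definition of $I_{j+1}$, discard the link to node $1$, and then remove node $1$ from the conditioning. Neither step increases the divergence, by data processing and convexity. By exchangeability the result is $I_j$. So $I_j$ is nondecreasing, and $I_n\le\mathcal D/n$.

We may take the two nodes to be $N-1$ and $N$. The divergence of the original law from the redrawn law is then $I_{N-1}+I_N\le2\mathcal D/n$. Pinsker's inequality completes the proof. ∎

### B.4 Lemma 4 and its proof

Let $m=\lfloor\varepsilon n\rfloor$. By (F2), there is an absolute constant $\kappa\in(0,1)$ such that, for $1\le k\le\kappa m$, a uniform matrix $V\in\{\pm1\}^{m\times k}$ satisfies
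$$(m/4)I\preceq V^TV\preceq4mI$$
with probability at least $1/2$. Draw $V$ conditionally on this event. Draw $u_1,\dots,u_{2n}$ independently from $N(0,I_k)$, and put $\delta_i=\omega Vu_i/\sqrt m$. Let $h_{il}$ be $\rho/2+\sigma\delta_{il}$ clipped to $[0,\rho]$.

Let $\mathbb P$ be the marginal law of the $2n\times m$ array of conditionally independent Bernoulli$(h_{il})$ variables. Let $\mathbb Q$ be the Bernoulli$(\rho/2)$ product law.

**Lemma 4.** *Suppose that $\omega$ is below a small constant and that $\nu:=\omega^2k/m\le\rho/(96\log n)$. Then no entry is clipped with probability tending to one, and*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le Ck^2\omega^8+9\log n.$$

The exponent $8$ is what produces the rate $K^{1/2}n^{1/4}$. It arises because a Bernoulli variable does not reveal the variance of its own mean.

*Proof.* Given $V$, we can write $\delta_i=\sqrt\nu\,g$, where $g$ is Gaussian with unit variances and covariance $VV^T/k\preceq qI$, $q=4m/k$. Clipping at coordinate $l$ requires $g_l^2>\rho/(2\nu)\ge48\log n$. A union bound proves the first claim.

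*Step 1: removing the clipping.* Put $\chi(x)=(x-\rho/2)/\sigma$ and define
$$\Lambda=\frac{d\mathbb P}{d\mathbb Q},\qquad\widetilde\Lambda(x)=\mathbb E\prod_{i,l}\{1+\delta_{il}\chi(x_{il})\}.$$
The function $\widetilde\Lambda$ is the possibly signed density obtained without clipping. In one coordinate, the clipped and unclipped measures differ in $L^1$ by
$$2(\sigma|\delta_{il}|-\rho/2)_+\le\tfrac12\delta_{il}^2\,1\{\delta_{il}^2>\rho/2\}.$$
Expand the product over $l$ and apply (F4), noting that $q\nu=4\omega^2\le1/2$. Given $V$, the two measures for one row differ in $L^1$ by at most
$$\mathbb E\prod_l\exp\big(\tfrac\nu2g_l^2\,1\{g_l^2>48\log n\}\big)-1\le\Big(1+\mathbb E\big[e^{g_1^2/4};\,g_1^2>48\log n\big]\Big)^{m/q}-1\lesssim n^{-5}.$$
The last step uses $\mathbb E[e^{g_1^2/4};\,g_1^2>t]\le e^{-t/8}\,\mathbb Ee^{3g_1^2/8}=2e^{-t/8}$. The $2n$ rows are independent given $V$, so
$$\mathbb E_{\mathbb Q}|\Lambda-\widetilde\Lambda|\lesssim n^{-4}.$$

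Let $\mathcal M=\mathbb E_{\mathbb Q}\widetilde\Lambda^2\ge1$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb P(\Lambda>n^8\mathcal M)\le\mathbb E_{\mathbb Q}|\Lambda-\widetilde\Lambda|+\{\mathcal M\,\mathbb Q(\Lambda>n^8\mathcal M)\}^{1/2}\lesssim n^{-4}.$$
Since $\Lambda\le2^{2nm}$ everywhere, it follows that
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\log\mathcal M+8\log n+o(1).\tag{B.7}$$

*Step 2: comparison with a Gaussian model of matched variance.* By Parseval's identity,
$$\mathcal M=\sum_{\mathcal S\subset[2n]\times[m]}\Big(\mathbb E\prod_{(i,l)\in\mathcal S}\delta_{il}\Big)^2.$$
Let $y_i=\delta_i+\sqrt{1-\nu}\,\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors. The arrays $(y_{il})$ and $(\delta_{il})$ have the same multilinear moments. Multilinear monomials are orthonormal under the standard Gaussian law. By Bessel's inequality, $\mathcal M$ is therefore at most the squared $L^2$ norm of the density of $(y_{il})$ with respect to that law.

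Given $V$, the $y_i$ are independent $N(0,I+\Gamma)$, where
$$\Gamma=\omega^2VV^T/m-\nu I.$$
This matrix has zero diagonal, $\|\Gamma\|\le4\omega^2$, and $\|\Gamma\|_F^2\le16k\omega^4$. Let $\bar\Gamma$ be an independent copy. Gaussian integration gives
$$\mathcal M\le\mathbb E\det(I-\Gamma\bar\Gamma)^{-n}.\tag{B.8}$$

*Step 3: bounding the determinant.* Since $\|\Gamma\bar\Gamma\|\le1/2$, the power series of the logarithm gives
$$-\log\det(I-\Gamma\bar\Gamma)\le\operatorname{tr}(\Gamma\bar\Gamma)+\operatorname{tr}(\Gamma^2\bar\Gamma^2).$$
From $0\preceq\Gamma+\nu I\preceq4\omega^2I$ and $\nu\le\omega^2$, we get $\Gamma^2\preceq4\omega^2\Gamma+5\omega^2\nu I$. As $\Gamma$ and $\bar\Gamma$ have trace zero,
$$\operatorname{tr}(\Gamma^2\bar\Gamma^2)\le16\omega^4\operatorname{tr}(\Gamma\bar\Gamma)+25k^2\omega^8/m.$$

Let $v_1,\dots,v_k$ be the columns of $V$, so that $\operatorname{tr}(\Gamma\bar\Gamma)=(\omega^2/m)\sum_pv_p^T\bar\Gamma v_p$. Put $\theta=n(1+16\omega^4)\omega^2/m\lesssim\omega^2$. Then (B.8) gives
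$$\mathcal M\le e^{Ck^2\omega^8}\,\mathbb E\exp\Big(\theta\sum_{p\le k}v_p^T\bar\Gamma v_p\Big).$$
Fix $\bar\Gamma$ and remove the conditioning on $V$, at the cost of a factor $2$. The $v_p$ are then independent vectors of uniform signs. For small $\omega$, (F3) bounds the last expectation by
$$2\exp\big(Ck\theta^2\cdot16k\omega^4\big)\le2e^{C'k^2\omega^8}.$$
Substituting into (B.7) completes the proof. ∎

### B.5 Lemma 5 and its proof

**Lemma 5.** *Let $1\le k\le\sqrt d$, and let $u_1,\dots,u_{2n}$ be independent and uniform on $[-1,1]^k$. Generate a graph on $[2n]$ with link probabilities $h_{ab}=(\rho/2)(1+\gamma\langle u_a,u_b\rangle)$, where $\gamma=\omega/\sqrt d$. If $\omega$ is below a small constant, the divergence of its law from $G(2n,\rho/2)$ is at most $C\omega^2k^2+1$.*

*Proof.* Let $U$ have rows $u_a^T$. By (F2), the event $\mathcal E=\{\|U\|^2\le C_2n\}$ has probability at least $1-e^{-n}$ for a large absolute constant $C_2$. Put $\delta_{ab}=(h_{ab}-\rho/2)/\sigma$, and note that $(\rho\gamma/2\sigma)^2\le\omega^2/n$.

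Let $U$ and $\bar U$ be independent copies, both conditioned on $\mathcal E$. The likelihood ratio of the conditioned model has second moment
$$\mathbb E\prod_{a<b}(1+\delta_{ab}\bar\delta_{ab})\le\mathbb E\exp\Big(\sum_{a<b}\delta_{ab}\bar\delta_{ab}\Big)\le\mathbb E\exp\Big(\frac{\omega^2}{2n}\|\bar U^TU\|_F^2\Big).$$
Here each factor on the left is nonnegative, being the integral of a product of two densities.

Fix $\bar U$ and remove the conditioning on $U$, at the cost of a factor $2$. The $k$ columns of $U$ are then independent, and each column $y$ satisfies $\mathbb Ee^{\langle a,y\rangle}\le e^{\|a\|^2/2}$. With $g\sim N(0,I_k)$ and $t=\omega^2/n$,
$$\mathbb Ee^{t\|\bar U^Ty\|^2/2}=\mathbb Ee^{\sqrt t\,\langle\bar Ug,y\rangle}\le\det(I-t\bar U^T\bar U)^{-1/2}\le(1-C_2\omega^2)^{-k/2}.$$
So the second moment is at most $2e^{C_2\omega^2k^2}$, and its logarithm bounds the divergence of the conditioned model. By convexity, the event $\mathcal E^c$ adds at most $2n^2e^{-n}$. ∎
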